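# Function Evaluations versus Linear Programs in Separable Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact minimization of a sum of $n$ univariate convex piecewise linear functions over a rational polyhedron. The breakpoints are known, the slopes must be evaluated one at a time, and the polyhedron is given by a linear optimization oracle. Let the numbers of pieces and the encoding lengths be polynomial in $n$, and allow $Q$ oracle calls, where $Q$ lies between a sufficiently large polynomial and $2^{\sqrt n}$. We show that the worst case number of evaluations is then $n^2/\log Q$, up to a factor $O(\log^3 n)$. The upper bound is deterministic. The lower bound covers randomized algorithms and uses geometrically spaced breakpoints.

Under a hardness assumption for decoding random linear codes, the obstacle remains when the oracle is a known polynomial time subroutine. No polynomial time algorithm then manages with $n^{2-\varepsilon}$ evaluations, although $O(n^{3/2}\log^2 n)$ suffice in subexponential time.

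## I. Introduction

The subject of this paper is the separable convex program

$$\text{(SCP)}\qquad \text{minimize } \sum_{i=1}^n f_i(x_i)\quad\text{subject to } x\in P .$$

Here $n\ge2$. Each $f_i$ is convex and piecewise linear on a bounded interval, has at most $J$ pieces, and equals $+\infty$ elsewhere. The set $P$ is a polyhedron, and the program is assumed feasible. Every breakpoint, every slope, and every inequality in some description of $P$ is rational, with encoding length at most a known number $L$.

The breakpoints are given. The other data are reached in two ways.

- A *probe* returns the slope of one piece of one function. It amounts to two function evaluations.
- A *call* solves a linear program over $P$. Given $y$, it returns a minimizer of $y\cdot x$ over $P$, or a ray of $P$ along which $y\cdot x$ decreases. We use the conventions of [13] for such oracles.

An optimal solution is certified by at most $2n$ slopes, those of the pieces which contain it. We ask how many slopes must be seen in order to find one.

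Zemel [18] discusses this model for the linear multiple choice knapsack problem, in the case where each multiple choice set is the linearization of a convex function evaluated on demand. There $P$ is defined by one row. Building on Galil and Megiddo [12] and others, he obtains an $O(n\log^2J)$ algorithm, which can leave most of the data unread. Frederickson and Johnson [11] reach $O(n\log J)$ for the corresponding selection problem. With one row, therefore, a single algorithm is both fast and economical in evaluations.

For many rows, Hochbaum and Shanthikumar [14] reduce separable convex minimization to a short sequence of linear programs. Their number of evaluations depends on the subdeterminants of the matrix and on the accuracy. For explicit constraints, Dong, Jiang, Lee, Padmanabhan and Ye [9] obtain relative accuracy $\varepsilon$ with $O(n\log(n/\varepsilon))$ subgradient evaluations. For an exact solution that bound grows with the encoding length. Exact linear programming with oracles is treated in [7], [13]. Evaluations and calls are counted separately in [15], for smooth approximate minimization.

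One might expect that saving evaluations never conflicts with saving time. In general convex minimization, Vaidya's polynomial time method [17] is within a logarithmic factor of the best oracle complexity. We show that for (SCP) the two goals do conflict, and we determine the rate of exchange.

Fix $c\ge5$ and consider instances with $J,L\le n^c$. Let $E(n,Q)$ be the least worst case expected number of probes of an algorithm which makes at most $Q$ calls and finds an optimal solution with probability at least $2/3$. Theorems 1 and 2 give a constant $C=C(c)$ such that

$$\Omega\!\left(\frac{n^2}{\log Q}\right)\ \le\ E(n,Q)\ \le\ O\!\left(\frac{n^2\log^3 n}{\log Q}\right),\qquad n^C\le Q\le 2^{\sqrt n}. \tag{1}$$

Thus, apart from logarithms, a method which solves polynomially many linear programs needs $n^2$ evaluations. To divide that number by $k\le\sqrt n$, exponentially many linear programs in $k$ are necessary and sufficient. On the hard instances an algorithm with too few calls must read a constant fraction of all the slopes, so the sublinear behavior found in [18] disappears.

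Section II gives the algorithm and Section III the lower bound. In Section IV we replace the oracle by a polynomial time subroutine whose data are public. Under a decoding assumption, we then exclude polynomial time algorithms with $n^{2-\varepsilon}$ probes. Gaps of this kind are known for the sample complexity of learning [8]. We know of no earlier one for separable convex programming.

Several of our tools come from elsewhere. The observation that competing certificates must overlap underlies the decision tree argument of Blum and Impagliazzo [5]. Our convex relaxation is in the spirit of Fitzpatrick's representation of monotone sets [10], and the credits in the algorithm follow Bar-Yehuda and Even [3]. Hiding a random set inside a symmetric instance is a standard device; see [16]. The use of erasure decoding to test for a hidden subset is taken from work on obfuscating conjunctions [2], [4].

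## II. The Algorithm

Fix an integer $k$ with $1\le k\le\sqrt n$, and put $h(y)=\inf\{y\cdot x: x\in P\}$. By linear programming duality there is a pair $(x^*,y^*)$ with

$$x^*\in P,\qquad y^*\cdot x^*=h(y^*),\qquad y_i^*\in\partial f_i(x_i^*)\quad(i=1,\dots,n). \tag{2}$$

We fix one such pair for the analysis. The algorithm does not know it.

Suppose that the first and last pieces of every function have been probed. Write $[t_{j-1},t_j]$ and $s_j$ for the $j$th piece of $f_i$ and its slope. Let $p<q$ be probed pieces with no probed piece between them. If $q\ge p+2$ and $s_p<s_q$, the pieces between them form a *gap* $G$. Its *interval*, *range* and *area* are

$$[\alpha,\beta]=[t_p,t_{q-1}],\qquad [\lambda,\mu]=[s_p,s_q],\qquad a(G)=(\beta-\alpha)(\mu-\lambda).$$

All slopes outside the gaps are known. Different gaps of $f_i$ have disjoint intervals, and their ranges have disjoint interiors. Convexity gives

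$$\begin{aligned}x_i^*<\alpha&\Rightarrow y_i^*\le\lambda,& x_i^*\ge\alpha&\Rightarrow y_i^*\ge\lambda,\\ x_i^*>\beta&\Rightarrow y_i^*\ge\mu,& x_i^*\le\beta&\Rightarrow y_i^*\le\mu .\end{aligned}\tag{3}$$

Call $G$ *occupied* if $x_i^*\in[\alpha,\beta]$, and *relevant* if $y_i^*\in[\lambda,\mu]$. Each function has at most one occupied gap. By (3), occupied gaps are relevant. Our aim is to put weights on the gaps so that a fraction of about $k/n$ of the weight falls on relevant ones.

Let $f_i^+$ be the convex function obtained by giving each gap its largest possible slope $\mu$. Define $f_i^-$ likewise with $\lambda$. Let $g_i^\pm(y)=\max_z\,(yz-f_i^\pm(z))$ be the conjugates. The unknown additive constant cancels in $f_i^\pm+g_i^\pm$.

A *selection* is a set $T$ of at most $k$ gaps, belonging to different functions. If $f_i$ has no gap in $T$, put

$$\Phi_i(x_i,y_i)=\max\{f_i^+(x_i)+g_i^+(y_i),\ f_i^-(x_i)+g_i^-(y_i)\}.$$

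If $f_i$ has a gap in $T$, put

$$\Phi_i(x_i,y_i)=\max\{\alpha y_i+\lambda(x_i-\alpha),\ \beta y_i+\mu(x_i-\beta)\}$$

on the rectangle $[\alpha,\beta]\times[\lambda,\mu]$ of that gap, and $\Phi_i=+\infty$ outside it. Define

$$\Psi_T(x,y)=\sum_i\Phi_i(x_i,y_i)-h(y),\qquad \tau_T=\inf\{\Psi_T(x,y):x\in P,\ y\in\mathbb R^n\}.$$

Computing $\tau_T$ is a linear program which needs no further probes.

For $x\in P$ we have $y^*\cdot(x-x^*)\ge0$. Also $h(y)\le y\cdot x^*$. Hence

$$\Psi_T(x,y)\ge\sum_i\varphi_i,\qquad \varphi_i=\Phi_i(x_i,y_i)-y_ix_i^*-y_i^*(x_i-x_i^*). \tag{4}$$

If $f_i$ has no gap in $T$, the definition of the conjugate gives, for either sign,

$$\varphi_i\ge f_i^\pm(x_i)-f_i^\pm(x_i^*)-y_i^*(x_i-x_i^*). \tag{5}$$

Choose $+$ when $x_i\ge x_i^*$ and $-$ otherwise. The right side is then at least the same expression for $f_i$, so $\varphi_i\ge0$. The remaining $\varphi_i$ are bounded below on their rectangles. Thus $\Psi_T$ is polyhedral and bounded below, and $\tau_T$ is attained unless it is $+\infty$.

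**Proposition 1.** *If $x\in P$ and $\Psi_\emptyset(x,y)\le0$, then $x$ is optimal for (SCP).*

*Proof.* For any $z_i$ in the domain of $f_i$, the difference $f_i(x_i)-f_i(z_i)$ is at most the corresponding difference for $f_i^+$ if $z_i\le x_i$, and for $f_i^-$ otherwise. Therefore $\Phi_i(x_i,y_i)\ge f_i(x_i)-f_i(z_i)+y_iz_i$. For feasible $z$ we sum these inequalities and use $y\cdot z\ge h(y)$. This gives $\sum_i f_i(x_i)-\sum_i f_i(z_i)\le\Psi_\emptyset(x,y)\le 0$. Q.E.D.

**Proposition 2.** *Let $a_1\ge a_2\ge\cdots$ be the areas of the occupied gaps. Some selection $T$ has $\tau_T\le\sum_{j>k}a_j$.*

*Proof.* Select the $k$ largest occupied gaps, or all of them if there are fewer. By (2),

$$\Psi_T(x^*,y^*)=\sum_i\big(\Phi_i(x_i^*,y_i^*)-x_i^*y_i^*\big).$$

If $f_i$ has a gap in $T$, its term equals

$$\max\{-(x_i^*-\alpha)(y_i^*-\lambda),\ -(\beta-x_i^*)(\mu-y_i^*)\}\le0.$$

Otherwise its term is the maximum, over both signs and all $z$ in the domain, of

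$$\int_{x_i^*}^{z}\big(y_i^*-(f_i^\pm)'(t)\big)\,dt .$$

Outside the occupied gap, the slopes of $f_i^\pm$ are at least $y_i^*$ to the right of $x_i^*$ and at most $y_i^*$ to its left, by (2) and (3). So only the occupied gap can contribute a positive amount, and it contributes at most its area. Q.E.D.

Given $T$ and $x$, let $G\notin T$ be a gap of $f_i$. Denote by $B(G)$ the total area of the other gaps of $f_i$, not in $T$, whose intervals lie entirely between $x_i$ and the interval of $G$.

**Proposition 3.** *Let $x\in P$, let $\Psi_T(x,y)$ be finite, and suppose that no gap of $T$ is relevant. Then*

$$\sum_{G\text{ occupied}}B(G)\le\Psi_T(x,y).$$

*Moreover, $\Psi_T(x,y)>0$ if $T\ne\emptyset$.*

*Proof.* We bound the terms of (4).

Suppose first that $f_i$ has no gap in $T$. We know that $\varphi_i\ge0$. Let $G$ be an occupied gap of $f_i$. If $x_i$ lies in its interval, then $B(G)=0$. Suppose that $x_i$ lies to the right. On each gap between $G$ and $x_i$, the slope of $f_i^+$ exceeds $y_i^*$ by at least the length of that gap's range, by (3). Elsewhere on $[x_i^*,x_i]$ the slope is at least $y_i^*$. So (5) gives $\varphi_i\ge B(G)$. The case of $x_i$ to the left is symmetric.

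Now let $f_i$ have a gap in $T$, with rectangle $[\alpha,\beta]\times[\lambda,\mu]$. This gap is not relevant, so by symmetry we may assume $y_i^*<\lambda$. Then $x_i^*<\alpha$ by (3), and

$$\varphi_i\ge(y_i-y_i^*)(\alpha-x_i^*)+(\lambda-y_i^*)(x_i-\alpha)\ge(\lambda-y_i^*)(\alpha-x_i^*)>0 .$$

If $f_i$ has an occupied gap $G$, the gaps counted in $B(G)$ have disjoint rectangles inside $[x_i^*,\alpha]\times[y_i^*,\lambda]$. Again $\varphi_i\ge B(G)$. Summing over $i$ proves both claims. Q.E.D.

Suppose that $\tau_\emptyset>0$. Choose a selection $T$ with the least value $\tau=\tau_T$, and a minimizer $(x,y)$. Define

$$w(G)=\begin{cases}k&\text{if }G\in T,\\[2pt] \dfrac{a(G)}{a(G)+B(G)+\tau/n}&\text{if }G\notin T,\ \tau>0,\ B(G)\le\tau,\\[6pt] 0&\text{otherwise.}\end{cases}\tag{6}$$

**Proposition 4.** *The weights (6) sum to at most $W=n(4+2\ln(n+1))$. The relevant gaps have total weight at least $k/3$.*

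*Proof.* The gaps of $T$ have total weight at most $k^2\le n$. Let $\tau>0$ and consider the other gaps of one function $f_i$. At most one of their intervals contains $x_i$. List the gaps of positive weight on one side of $x_i$ as $G_1,\dots,G_\ell$, moving outward, and put $b_j=B(G_j)+\tau/n$. For $j<\ell$ we have $b_{j+1}=b_j+a(G_j)$, so

$$w(G_j)=1-b_j/b_{j+1}\le\ln(b_{j+1}/b_j).$$

Since $b_\ell/b_1\le n+1$, that side has weight at most $1+\ln(n+1)$. This proves the first claim.

The second claim is immediate if a gap of $T$ is relevant, so assume that none is. Then $\tau>0$, by Proposition 3 if $T\neq\emptyset$ and by hypothesis otherwise. Now let $G_1,G_2,\dots$ be the occupied gaps, with areas $a_1\ge a_2\ge\cdots$, and put $b_j=B(G_j)+\tau/n$. There are at most $n$ of them, and none belongs to $T$. Propositions 2 and 3 give

$$\sum_{j>k}a_j\ge\tau,\qquad B(G_j)\le\tau,\qquad \sum_jb_j\le2\tau .$$

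Put $a_j'=\min(a_j,\tau/k)$ and $A=\sum_ja_j'$. If $a_k\ge\tau/k$, the first $k$ terms of $A$ sum to $\tau$. Otherwise the terms after the $k$th are not truncated. In both cases $A\ge\tau$. By the Cauchy–Schwarz inequality,

$$\sum_jw(G_j)\ge\sum_j\frac{a_j'}{a_j'+b_j}\ge\frac{A^2}{\sum_ja_j'(a_j'+b_j)}\ge\frac{A^2}{(\tau/k)(A+2\tau)}\ge\frac k3 .$$

Q.E.D.

The algorithm keeps a *credit* for each gap, which is zero when the gap is created.

**Algorithm BISECT**

0. Probe the first and last pieces of every function.
1. Compute $\tau_\emptyset$ and a minimizer $(x,y)$. If $\tau_\emptyset\le0$, output $x$ and stop.
2. Compute $\tau_T$ for every selection $T$, and form the weights (6).
3. Add $\theta w(G)$ to the credit of every gap $G$, where $\theta\ge0$ is the largest number which keeps all credits at most 1.
4. Take a gap with credit 1 and probe its middle piece. This replaces it by at most two new gaps. Go to 1.

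**Theorem 1.** *For every integer $1\le k\le\sqrt n$, algorithm BISECT solves (SCP) exactly with*

$$O\!\left(\frac{n^2\log n\,\log 2J}{k}\right)$$

*probes. Its running time and its number of calls are at most $(n\log 2J)^{O(k)}L^{O(1)}$.*

*Proof.* Each iteration probes a new piece. If no gaps remain, then $\tau_\emptyset\le0$ by Proposition 2. So the algorithm stops, and its output is optimal by Proposition 1.

The gaps ever created for one function form a binary tree with at most $\log_22J$ levels. The ranges on one level have disjoint interiors, so at most two of them contain $y_i^*$. Hence at most $2n\log_22J$ relevant gaps are ever created, and each receives credit at most 1.

By Proposition 4, relevant gaps receive at least a fraction $k/(3W)$ of all the credit issued. The total credit is therefore at most $6Wn\log_2(2J)/k$. Each probe in Step 4 removes a gap holding one unit of credit. Adding the $2n$ probes of Step 0 gives the stated bound, which we denote by $M$.

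There are at most $M$ gaps at any time, and hence at most $(M+1)^k$ selections. To compute $\tau_T$, replace $h(y)$ by a variable $\eta$ subject to $\eta\le y\cdot v$ for all $v\in P$. One call separates these constraints. The functions $\Phi_i$ have explicit descriptions of size polynomial in $M$ and $L$.

For rational polyhedra with a known bound on the encoding length of their inequalities, separation and optimization reduce to each other in oracle polynomial time [13, Theorem 6.4.9]. Apply this once to separate over $P$, and again to solve the linear program. Each $\tau_T$, with a minimizer, is then found in time polynomial in $n$, $M$ and $L$.

Finally, scale the weights of each iteration to integers. Step 3 then multiplies the common denominator of the credits by one weight, so the credits keep polynomial encoding length. Q.E.D.

## III. The Lower Bound

Let $n=2m\ge16$ and $1\le k\le n/16$. Put

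$$S=\lfloor n/(16k)\rfloor,\qquad \delta_s=n^{-4s}\quad(s=1,\dots,S).$$

We call $s$ a *stage*. Note that $Sk\le m/8$. Divide the variables into $m$ pairs, and let $\bar U$ denote the set of partners of the variables in $U$. An instance is determined by two independent random choices.

- For each stage and each pair, an independent fair bit declares one variable of the pair *open* and the other *closed*.
- Disjoint sets $I_1,\dots,I_S$, of $k$ pairs each, are chosen uniformly.

Let $A_s$ be the set of the $k$ variables in the pairs of $I_s$ which are open at stage $s$. The functions will depend only on the bits, and the polyhedron only on the sets $A_s$.

All functions have the breakpoints $0,n^{-4S-2},n^{-4S-1},\dots,n^{-2}$, so $J=4S+1$. The first piece has slope $n^{-3}\delta_S$. The four pieces between $n^{-2}\delta_s$ and $n^2\delta_s$ form *block* $s$. In the following table, both the pieces and the slopes are in units of $\delta_s$.

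| piece | $[n^{-2},n^{-1}]$ | $[n^{-1},1]$ | $[1,n]$ | $[n,n^2]$ |
|---|---|---|---|---|
| slope if open at stage $s$ | $n^{-3}$ | $n^{-3}$ | $n^{-3}$ | $3+\sigma$ |
| slope if closed at stage $s$ | $n^{-3}$ | $2$ | $2$ | $3$ |

Here $\sigma=(2-n^{-3})(n+1)/n^2<1$. The functions are convex because $4\delta_{s+1}\le n^{-3}\delta_s$.

The number $\sigma$ makes the two rows have the same integral. Thus, with $f_i(0)=0$, the value and the subdifferential of $f_i$ at any one point depend on at most one bit. This is the only property of probes that we use, so the lower bound also holds for evaluations of that stronger kind.

Write $\mathbf 1_U$ for the incidence vector of $U$, and define

$$v_s=n\mathbf 1_{A_s}+n^{-1}\mathbf 1_{\bar A_s},\qquad V_s=\{v_s\}\cup\{\mathbf 1_U:|U|=m,\ U\cap\bar A_s\ne\emptyset\},$$

$$P=\sum_{s=1}^S\delta_s\operatorname{conv}V_s+\mathbb R^n_+ . \tag{7}$$

Each stage is thus a multiple choice set whose items are the vectors of $\delta_sV_s$, and $x$ must cover the chosen items. The vertices of $P$ have encoding length $O(n^2\log n)$. So we may take $L=O(n^4\log n)$, by [13, Lemma 6.2.4].

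**Proposition 5.** *The unique optimal solution is $x^*=\sum_s\delta_sv_s$. In particular, $A_s=\{i:x_i^*=n\delta_s\}$.*

*Proof.* Put $y^*=\sum_s\delta_s(n^{-2}\mathbf 1_{A_s}+\mathbf 1_{\bar A_s})\ge0$. The sets $I_s$ are disjoint, so for $\mathbf 1_U\in V_s$ we have

$$y^*\cdot v_s=2k\delta_s/n<\delta_s\le y^*\cdot\mathbf 1_U .$$

Hence $x^*$ minimizes $y^*\cdot x$ over $P$.

For $i\in A_s\cup\bar A_s$, the table shows that $x_i^*$ is a breakpoint and that $y_i^*$ lies strictly between the adjacent slopes. For the variables outside all these sets, $x_i^*=y_i^*=0$ and $f_i$ is strictly increasing. So $x^*$ is the unique minimizer of $\sum_if_i(x_i)-y^*\cdot x$. Adding the two objectives proves the claim. Q.E.D.

For a set $U$ of $m$ variables, let $U^\circ$ be the set of partners of the variables outside $U$. Say that $U$ *exposes* stage $s$ if $A_s\subseteq U$ or $A_s\subseteq U^\circ$. For $y\ge0$, let $U(y)$ index the $m$ smallest coordinates of $y$, with ties broken by index.

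**Proposition 6.** *If $y\ge0$ and $U=U(y)$ does not expose stage $s$, then $\mathbf 1_U$ belongs to $V_s$ and minimizes $y\cdot v$ over $V_s$.*

*Proof.* Since $A_s\not\subseteq U^\circ$, the set $U$ meets $\bar A_s$. So $\mathbf 1_U\in V_s$, and no other incidence vector in $V_s$ is cheaper. Since $A_s\not\subseteq U$, some $i\in A_s$ has $y_i\ge\max_{j\in U}y_j$. Therefore $y\cdot v_s\ge ny_i\ge y\cdot\mathbf 1_U$. Q.E.D.

We fix the oracle as follows. If $y$ has a negative coordinate, the oracle returns the unit vector of the first such coordinate as a ray. Otherwise it returns $\sum_s\delta_su_s$, where $u_s$ minimizes $y\cdot v$ over $V_s$. It takes $u_s=\mathbf 1_{U(y)}$ when stage $s$ is not exposed, and the lexicographically first minimizer when it is.

**Theorem 2.** *Let $n\ge16$ be even, let $1\le k\le n/16$, and let $2Q+1\le\frac13(7/5)^k$. Suppose that a randomized algorithm makes at most $Q$ calls and solves each of the above instances with probability at least $2/3$. Then on one of them its expected number of probes is at least*

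$$\frac{nS}{48}\ \ge\ \max\left\{\frac{n^2}{1536\,k},\ \frac{nJ}{240}\right\}.$$

*Proof.* Draw the instance at random and fix a stage $s$. Condition on the coins of the algorithm, and on the bits and the sets $I_{s'}$ of all other stages.

Consider an auxiliary run in which the oracle always takes $u_s=\mathbf 1_{U(y)}$, all other answers being unchanged. Stop this run if it attempts more than $Q$ calls, or attempts to read more than $m/8$ bits of stage $s$. The auxiliary run does not depend on $I_s$.

Condition further on its history up to some moment, and let $U$ be a set of at most $m$ variables determined by that history. We claim that

$$\Pr[A_s\subseteq U]\le(5/7)^k. \tag{8}$$

The set $I_s$ is still uniform among the $k$-sets of pairs unused by other stages, and the unread bits are still independent and fair. Draw the pairs of $I_s$ one at a time, revealing the bit of each. Every draw is uniform among at least $m-Sk\ge7m/8$ pairs.

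Among these pairs, count those whose open variable lies in $U$. The pairs whose bits were read contribute at most $m/8$. The others contribute at most $|U|/2\le m/2$ in expectation. So each new element of $A_s$ lies in $U$ with conditional probability at most $5/7$, which proves (8).

Apply (8) to the sets $U(y)$ and $U(y)^\circ$ of every call with $y\geq 0$. Apply it also to the set $\{i:x_i=n\delta_s\}$ of the output $x$, if that set has $k$ elements. With probability at least $1-(2Q+1)(5/7)^k\ge2/3$, none of these sets contains $A_s$.

In that event the real run agrees with the auxiliary run for as long as the latter lasts. By Proposition 5, the real run then either fails or reads more than $m/8$ bits of stage $s$.

Now remove the conditioning. Failure has probability at most $1/3$. So with probability at least $1/3$ the algorithm reads more than $m/8$ bits of stage $s$, and it reads at least $n/48$ of them in expectation. A probe reads at most one bit. Summing over the stages gives $nS/48$. Finally, $S\ge n/(32k)$ and $J\le5S$. Q.E.D.

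We can now derive (1). For the lower bound, take the least $k$ allowed by Theorem 2, which is $O(\log Q)$, and add a dummy variable if $n$ is odd. For the upper bound, note that when $J,L\le n^c$, algorithm BISECT makes at most $n^{Ck}$ calls for some $C=C(c)\geq 1$. Take $k=\lfloor\log Q/(C\log n)\rfloor$.

The exact form of the oracle matters little. By [13], polynomially many calls answer a separation query, or solve a linear program over $P$ with additional explicit variables and constraints, provided that these have polynomial encoding length. So a method which reaches $P$ only through polynomially many such operations needs $\Omega(n^2/\log n)$ probes. This includes the methods which repeatedly linearize the objective and solve the resulting program.

## IV. Removing the Oracle

Theorem 2 leaves open the possibility that an algorithm could do better by inspecting the program which optimizes over $P$. We now publish such a program in full. Let $\mathbb F$ be the field with 257 elements. The *weight* of a vector is its number of nonzero coordinates.

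**Assumption D.** Fix any $\delta>0$, and integers $r=r(N)\le0.9N$ and $N^\delta\le\ell=\ell(N)\le\sqrt N$. Let $H\in\mathbb F^{r\times N}$ and $z\in\mathbb F^r$ be uniform, and let $e\in\mathbb F^N$ be uniform among the vectors of weight $\ell$, all independently. Then no randomized polynomial time algorithm distinguishes $(H,He)$ from $(H,z)$ with advantage at least $1/N$ for infinitely many $N$.

This is the decisional syndrome decoding, or dual LPN, assumption with low noise; compare [1], [6]. It is used only in this section.

Let $n$ be divisible by 4 and put $r=3n/4$. A *coded description* of the polyhedron (7) consists of $n$, $k$, and pairs $(H_s,z_s)$ for $s=1,\dots,S$, such that

1. $H_s\in\mathbb F^{r\times n}$ has no nonzero kernel vector of weight at most $m+k$;
2. $z_s=H_se_s$ for a vector $e_s$ with support $A_s$.

**Proposition 7.** *Given a coded description, linear functions can be minimized over $P$ in deterministic polynomial time.*

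*Proof.* We may assume $y\ge0$. Put $U=U(y)$. For each $s$, use Gaussian elimination to look for a solution of $H_se=z_s$ supported in $U$, and for one supported in $U^\circ$. Any such solution differs from $e_s$ by a kernel vector of weight at most $m+k$, and hence equals $e_s$. So a solution exists exactly when $U$ exposes stage $s$.

If there is none, $\mathbf 1_U$ is optimal in $V_s$ by Proposition 6. Otherwise we have recovered $A_s$. The best incidence vector in $V_s$ then consists of the cheapest variable of $\bar A_s$ and the $m-1$ cheapest other variables. We compare it with $v_s$. Q.E.D.

By [13], (SCP) over a coded polyhedron is therefore solvable in polynomial time once all the slopes have been read. For $J\le n$ and polynomial $L$, Theorem 1 solves it with $O(n^{3/2}\log^2n)$ probes in time $2^{O(\sqrt n\log n)}$. The two guarantees cannot be combined.

**Theorem 3.** *Under Assumption D, for every $\varepsilon>0$, no randomized polynomial time algorithm solves (SCP) from a coded description of $P$ with success probability at least $2/3$ and at most $n^{2-\varepsilon}$ expected probes. This holds already for $J\le n$ and $L=O(n^4\log n)$.*

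*Proof.* Suppose that $\mathcal A$ is such an algorithm. We may assume $\varepsilon\le1/2$. Let $n$ be large, and put

$$k=\lceil n^{\varepsilon/3}\rceil,\qquad R=\lfloor n/(40k)\rfloor .$$

Draw an instance as in Section III. Choose each $H_s$ uniformly, and each $e_s$ uniformly among the vectors with support $A_s$. By a union bound, condition 1 fails for some $s$ with probability at most

$$S\,2^n\,257^{m+k-r}\le S\,2^{-n}\,257^k=o(1).$$

We cut $\mathcal A$ off at its polynomial time bound, so that it halts on invalid descriptions too.

Choose a stage $s$ uniformly. On a valid instance, the probability that $\mathcal A$ reads more than $R$ bits of stage $s$ is at most $n^{2-\varepsilon}/(SR)=O(n^{-\varepsilon/3})$. So with probability at least $2/3-o(1)$, the algorithm is correct and reads at most $R$ bits of stage $s$.

We first use $\mathcal A$ to find a small set which meets $A_s$. The procedure knows $(H_s,z_s)$ and the data of all other stages. It runs $\mathcal A$, answers the probes of stage $s$ from fresh fair bits, and stops $\mathcal A$ if it attempts to read more than $R$ of them. It returns a set $Z$ containing both variables of each pair whose bit of stage $s$ was read. If $\mathcal A$ outputs $x$, and $\{i:x_i=n\delta_s\}$ has $k$ elements, these are added to $Z$. Thus $|Z|\le2R+k$.

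Given the coded description and $A_s$, the true bits of stage $s$ outside $I_s$ are independent and fair. So we may couple them to equal the fresh bits. The simulated run and the real run then agree until a bit of stage $s$ in $I_s$ is read, or the simulation stops. If such a bit is read, $Z$ meets $A_s$. If none is read, and the real run is correct within $R$ bits, then $A_s\subseteq Z$ by Proposition 5. Hence

$$\Pr[Z\cap A_s\ne\emptyset]\ge2/3-o(1). \tag{9}$$

We now contradict Assumption D. The other stages leave $N=n-2k(S-1)\ge7n/8$ variables unused. So $r\le0.9N$, and $\ell=k-1$ lies between $N^{\varepsilon/4}$ and $\sqrt N$. Given a challenge $(H,z)$ with these parameters, proceed as follows.

(i) Choose $s$ and generate the data of the other stages.

(ii) Use the columns of $H$ as the columns of $H_s$ at the unused variables, and choose the remaining columns uniformly.

(iii) Choose a uniform unused variable $j$ and a uniform nonzero $\gamma\in\mathbb F$. Put $z_s=z+\gamma H_s\mathbf 1_{\{j\}}$.

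(iv) Compute $Z$, and accept if $j\in Z$.

If $z$ is uniform, the input of the procedure is independent of which unused variable was chosen as $j$. The probability of acceptance is then at most $(2R+k)/N\le1/(10k)$.

Suppose instead that $z=He$. With probability $1-O(k^2/n)=1-o(1)$, the variable $j$ and the $k-1$ variables in the support of $e$ lie in $k$ different pairs. Conditioned on this event, $e+\gamma\mathbf 1_{\{j\}}$ is distributed exactly as $e_s$. Moreover, given this vector and the input of the procedure, $j$ is uniform in its support. By (9), the probability of acceptance is at least $(2/3-o(1))/k\ge1/(2k)$.

The advantage is at least $2/(5k)\ge1/N$ for infinitely many $N$, contrary to Assumption D. Q.E.D.

The hard instances of Sections III and IV have geometrically spaced breakpoints, and their constraints are given implicitly. Theorem 1 needs neither feature. We do not know whether polynomial time algorithms still need $n^{2-o(1)}$ probes when $P$ is handed to them as the projection of an explicit linear system of polynomial size.
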